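\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\acc}{\operatorname{acc}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bv}{\mathbf{v}}

\title{Stability of Accuracy under Gradient Training on Arbitrary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
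The training of a classifier is called stable if its accuracy, once high, stays high while the cross-entropy loss decreases. Existing stability theorems assume that no training object is badly misclassified, and impose doubling or small mass conditions. We determine what remains true with no assumption on the data when the loss is decreased by a gradient method. For every network with a linear last layer, stability with tolerance $\eps$ holds from every starting time outside an exceptional set of logarithmic measure $O(\log(1/\eps))$. The bound does not depend on depth, width, activation or dimension, and its order is optimal. Without hidden layers, training from zero has no exceptional times. With one hidden ReLU layer, we characterize all possible joint evolutions of the margins and the parameter norm: they obey one identity and one inequality, and no other constraint. Every evolution obeying these two laws is reproduced, on a suitable training set, from small Gaussian initialization and at all sufficiently large widths. In particular, such a network can pass from nearly perfect accuracy with a large margin to nearly zero accuracy any number of times.
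\end{abstract}

\section{Introduction}

This article asks when the accuracy of a classifier survives further training. We begin with an informal account of the problem, which was formulated by Berlyand, Jabin and Safsten \cite{BJS}.

A classifier with parameters $\alpha$ assigns $K$ scores, one per class, to each object $s$ of a finite training set $T$. The \emph{margin} $\delta X(s,\alpha)$ is the score of the correct class minus the best competing score. The accuracy is the proportion of objects with positive margin. Training decreases a different quantity, the cross-entropy loss $\bar L$. It is \emph{stable} if, whenever most objects have a large margin at a time $t_0$, the accuracy is high at all later times.

Stability is proved in \cite{BJS} for any algorithm that decreases the loss, under two hypotheses. No margin may be below $-1$ at time $t_0$, and the small margins must satisfy a non-concentration condition, which is linked there to a doubling condition on $T$. Shmalo \cite{Shm} made the doubling condition uniform and treated more activation functions, again excluding grossly misclassified objects. We ask \emph{whether gradient training is stable on every training set}. Three observations show what is at stake.
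\begin{itemize}
\item A few objects with very negative margins can carry most of the loss. An algorithm may then repair them at the expense of all the others (Example \ref{ex}). Some property of the algorithm besides the decrease of the loss has to be used.
\item Such objects are hard to rule out in advance. One wrong label on an otherwise easy object can violate the lower bound on the margins.
\item A gradient method does not reach arbitrary states. It may be that it never produces a confident classifier with a large loss, or that it cannot remain at one for long.
\end{itemize}

Our answer has three parts.
\begin{itemize}
\item[i.] \emph{Every network is stable at most times} (Theorem \ref{thm:deep}). The times $t_0$ from which stability with tolerance $\eps$ fails form a set of logarithmic measure at most $9(1+\log(\bar L(0)/\eps))$. This holds for any training set and any architecture with a linear last layer, under gradient flow or gradient descent with sufficient decrease.
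\item[ii.] \emph{Without hidden layers, stability holds at all times} (Theorem \ref{thm:linear}). For two classes and zero initialization, the accuracy never falls more than $3e^{-\eta/2}$ below the proportion of objects that had margin greater than $\eta$ at an earlier time.
\item[iii.] \emph{With one hidden layer, there are exactly two laws} (Theorem \ref{thm:laws}). Part i rests on an identity for the growth of the weights and on the dissipation of the loss. For ReLU networks with one hidden layer, we prove that these characterize the possible evolutions of the margins and the norm, even from random initialization. It follows that the bound in part i is optimal up to a constant factor (Corollary \ref{cor}).
\end{itemize}

Several ingredients have precedents. The identity for the growth of the norm is standard for homogeneous networks \cite{DHL,LL}, and Lyu and Li \cite{LL} combine it with dissipation to control the margin once \emph{all} objects are fitted. Musat and Boumal \cite[Lemma 4.4]{MB} bound this growth by the entropy of the predictions in separable logistic regression. Part ii starts from a classical inequality for convex gradient descent, used for logistic regression in \cite{JT,WBTY}. Parts i and ii bound the loss by an entropy of the predictions, which is consistent with the empirical finding that networks are calibrated on their training sets \cite{CMLN}. The last step of part iii uses the alignment of neurons at small initialization \cite{MBG} and the resulting comparison with a narrow network \cite{LLWA,KH}. Questions of the form ``which training curves are possible?'' have a model in numerical linear algebra \cite{GPS}.

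The closest negative result is due to Gusev, Golikov and Yarotsky \cite{GGY}. They prove that the accuracy of a two-layer linear network with square loss can rise to one, fall to zero and recover. That fall occurs while all outputs are vanishingly small, so it does not concern stability from a state with large margins. For a single layer with square loss and isotropic inputs, they bound the fall by the error of the limiting classifier.

The practical conclusions are as follows.
\begin{itemize}
\item When only the last layer is trained, one observation of large margins certifies the future training accuracy.
\item When hidden layers are trained, one observation does not suffice, however wide the network is. Large margins that persist for long enough do suffice, and we determine the order of the time needed.
\end{itemize}

\section{Main results}

\subsection{Mathematical formulation of training and stability}

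\subsubsection{Classifiers}

We use the notation of \cite{BJS}. Each object $s$ of the finite set $T\subset\R^n$ has a class $i(s)\in\{1,\dots,K\}$ and a weight $\nu(s)>0$, with $\nu(T)=1$. The scores $X(s,\alpha)\in\R^K$ are locally Lipschitz in $\alpha$. We assume that $\alpha=(W,V)$ and that \emph{$X$ is linear in $W$}. For a deep network, $W$ consists of the weights and biases of the last layer, and $V$ of everything else. All norms are Euclidean.

Let $p_j=e^{X_j}/\sum_k e^{X_k}$. The loss and the mean entropy of the predictions are
\[
\bar L=-\sum_{s\in T}\nu(s)\log p_{i(s)}(s,\alpha),\qquad
\bar H=-\sum_{s\in T}\nu(s)\sum_{j=1}^Kp_j(s,\alpha)\log p_j(s,\alpha).
\]
The margin is $\delta X=X_{i(s)}-\max_{j\ne i(s)}X_j$. Along a training run $\alpha(t)$, the good set of margin $\eta$ and the accuracy are
\[
G_\eta(t)=\{s\in T:\delta X(s,\alpha(t))>\eta\},\qquad \acc(t)=\nu(G_0(t)).
\]

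\subsubsection{Training}

\begin{definition}\label{def:descent}
A run has \emph{sufficient decrease} in either of the following cases.
\begin{itemize}
\item Continuous time: $\alpha$ is locally absolutely continuous and $\bar L'\le -v^2/2$ almost everywhere, where $v=\max\{|\nabla_W\bar L|,|W'|\}$.
\item Discrete time: $\alpha(t)$ equals the iterates $\alpha_0,\alpha_1,\dots$ on consecutive half-open intervals whose lengths are the step sizes $\gamma_0,\gamma_1,\dots$, and $\bar L(\alpha_{k+1})\le\bar L(\alpha_k)-\gamma_kv^2/2$. Here $v=\max\{|\nabla_W\bar L(\alpha_k)|,|W_{k+1}-W_k|/\gamma_k\}$ on the $k$th interval.
\end{itemize}
\end{definition}

Gradient descent qualifies if its steps satisfy the Armijo rule with constant $1/2$, for instance if $1/\gamma_k$ bounds the Lipschitz constant of the gradient along the step. The definition places no other restriction on how the hidden layers move.

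A \emph{gradient flow} is a locally absolutely continuous solution of $\alpha'\in-\partial\bar L(\alpha)$, where $\partial$ is the Clarke subdifferential, the convex hull of the limits of nearby gradients. When speaking of flows, we assume that $\bar L$ is $C^1$ or definable in an o-minimal structure, as it is for ReLU networks. Then $\bar L'=-|\alpha'|^2$ almost everywhere \cite[Section 5]{DDKL}. Also $W'=-\nabla_W\bar L$, because $\nabla_W\bar L$ is continuous. Thus gradient flows have sufficient decrease. They need not be unique, and our results cover all of them.

\subsection{Preliminary remarks and examples}

\begin{example}\label{ex}
Take two classes. At time $t_0$, let $99.9\%$ of the objects have margin $10$ and let the rest have margin $-600$. The loss is about $0.60$. At a later time, let $80\%$ have margin $-0.01$ and let the rest have margin $10$. The loss is now about $0.56$, and the accuracy is $20\%$. Both losses are below $\log2$, the loss of an untrained classifier.
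\end{example}

At time $t_0$ in this example, $\bar H$ is about $5\cdot10^{-4}$, far below $\bar L$. A gradient method detects this discrepancy, because
\begin{equation}\label{eq:euler}
W\cdot\nabla_W\bar L=\bar L-\bar H .
\end{equation}
Whenever $\bar L$ is much larger than $\bar H$, either the gradient or the last layer is large. A large gradient uses up loss. A large last layer can only have been built by using up loss earlier. Unlike the loss, the entropy of one object is at most $\log K$, so a few outliers hardly affect $\bar H$. Precisely, for every $\eta>0$,
\begin{equation}\label{eq:entropy}
\bar H(t)\le\Delta_\eta(t):=\bigl(1-\nu(G_\eta(t))\bigr)\log K+(K-1)(1+\eta)e^{-\eta}.
\end{equation}
Both formulas are checked in Section \ref{sec:elem}.

\subsection{Main results}

\subsubsection{Stability for arbitrary networks and data}

\begin{theorem}\label{thm:deep}
Let the training set and the classifier be arbitrary.
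\begin{itemize}
\item[(a)] Consider a run with sufficient decrease. Let $0<\eps<\bar L(0)$ and $t_*=|W(0)|^2/\bar L(0)$. There is a set of times $E$ with
\begin{equation}\label{eq:measure}
\int_E\frac{dt}{t+t_*}\le9\Bigl(1+\log\frac{\bar L(0)}{\eps}\Bigr)
\end{equation}
such that, for all $t_0\notin E$, all $\eta>0$ and all $t\ge t_0$,
\begin{equation}\label{eq:stable}
\acc(t)\ge1-\frac{\max\{\eps,\,2\Delta_\eta(t_0)\}}{\log2}.
\end{equation}
\item[(b)] For a gradient flow, all $\eta>0$ and all $t\ge t_1>t_0\ge0$,
\begin{equation}\label{eq:average}
\acc(t)\ge1-\frac1{(t_1-t_0)\log2}\Bigl(\int_{t_0}^{t_1}\Delta_\eta(t')\,dt'+\frac{|W(t_0)|^2}{2}\Bigr).
\end{equation}
\end{itemize}
\end{theorem}

If the last layer starts at zero, then $t_*=0$ and $\bar L(0)=\log K$. The bound \eqref{eq:measure} then depends only on $K$ and $\eps$. With a constant step size, it bounds the sum of $1/(k+1)$ over all exceptional iterations $k$.

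\subsubsection{Classifiers without hidden layers}

The next theorem covers logistic and softmax regression, kernel classifiers, and training of the last layer on frozen features.

\begin{theorem}\label{thm:linear}
Suppose that $\alpha=W$. Use gradient flow, or gradient descent with sufficient decrease. For every training set, every $\eta>0$ and all $t\ge t_0>0$,
\[
\acc(t)\ge1-\frac1{\log2}\Bigl(\bigl(1-\nu(G_\eta(t_0))\bigr)\log K+\frac32(K-1)e^{-\eta/3}+\frac{|W(0)|^2}{t_0}\Bigr).
\]
In discrete time, $t_0$ is of the form $\gamma_0+\dots+\gamma_{k-1}$. If $W(0)=0$, the middle term may be replaced by $2(K-1)e^{-\eta/2}$. For two classes this gives
\[
\acc(t)\ge\nu(G_\eta(t_0))-3e^{-\eta/2}.
\]
\end{theorem}

\subsubsection{All training curves of networks with one hidden layer}

Consider two classes, labelled $y(s)=\pm1$, and the network of width $N$
\begin{equation}\label{eq:net}
X=(f,0),\qquad f(s,\alpha)=\sum_{j=1}^Na_j\,(w_j\cdot s)_+ ,\qquad \delta X=y(s)f(s,\alpha).
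\end{equation}
Both layers are trained. Put $\ell(x)=\log(1+e^{-x})$ and $q(x)=-\ell'(x)=1/(1+e^x)$.

A \emph{curve} consists of positive weights $\nu_1,\dots,\nu_I$ with sum $1$, a continuous map $m:[0,\tau]\to\R^I$ with $m(0)=0$, and a continuous map $r:[0,\tau]\to[0,\infty)$. It prescribes the margins of $I$ groups of objects and the norm of the parameters. Let
\[
\cL(m)=\sum_i\nu_i\,\ell(m_i),\qquad\cD(m)=\sum_i\nu_i\,m_i\,q(m_i).
\]
Thus $\cL$ is the loss and $\cD$ is the entropy minus the loss.

\begin{definition}
A run \emph{follows the curve within $\eps$} if there are a delay $\bar t\ge0$ and a partition $T=T_0\cup T_1\cup\dots\cup T_I$ with $\sum_{i\ge1}|\nu(T_i)-\nu_i|\le\eps$ such that, for all $t\in[0,\tau]$,
\[
|\delta X(s,\alpha(\bar t+t))-m_i(t)|\le\eps\quad(s\in T_i,\ i\ge1),\qquad
\bigl||\alpha(\bar t+t)|-r(t)\bigr|\le\eps,
\]
and $T_0$ contributes at most $\eps$ to $\bar L(\bar t+t)$.
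\end{definition}

\begin{theorem}\label{thm:laws}
For any curve, the following are equivalent.
\begin{itemize}
\item[(a)] For every $\eps>0$, some gradient flow of some network \eqref{eq:net} on some training set follows the curve within $\eps$.
\item[(b)] The function $r$ belongs to $H^1(0,\tau)$ and, for all $0\le t_0\le t_1\le\tau$,
\begin{equation}\label{eq:laws}
r(t_1)^2-r(t_0)^2=4\int_{t_0}^{t_1}\cD(m)\,dt,\qquad
\cL(m(t_0))-\cL(m(t_1))\ge\int_{t_0}^{t_1}(r')^2\,dt .
\end{equation}
\item[(c)] For every $\eps\in(0,1)$ there are a finite training set and $\sigma_0>0$ with the following property. Let $N\ge9\log(4/\eps)$ and $0<\sigma\le\sigma_0$, and let the entries of $\alpha(0)$ be independent $\mathcal N(0,\sigma^2/N)$ variables. With probability at least $1-\eps$, every gradient flow from $\alpha(0)$ follows the curve within $\eps$.
\end{itemize}
\end{theorem}

The training set in (c) is chosen before the width and the initialization, and time is not reparametrized.

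\begin{corollary}\label{cor}
Let $\delta\in(0,1)$ and $\eta>0$.
\begin{itemize}
\item[(a)] For every integer $k\geq 1$ there are a training set and $\sigma_0>0$ with the following property. For all sufficiently large widths and the initialization above, with probability at least $1-\delta$, every gradient flow has times $t_1<\dots<t_{2k}$ with
\[
\nu(G_\eta(t_{2j-1}))\ge1-\delta,\qquad\acc(t_{2j})\le\delta\qquad(1\le j\le k).
\]
\item[(b)] For every $b\in(0,1/4]$, some gradient flow of a network \eqref{eq:net} has $t_*\le54$, $|W(1)|\le7$, and
\[
\nu(G_\eta(t))\ge1-\delta\quad(1\le t\le1+1/b),\qquad\acc(2+1/b)\le1-b/2 .
\]
\end{itemize}
\end{corollary}

In (b), take $\eps=b/4$, with $\delta$ small and $\eta$ large. Then \eqref{eq:stable} fails for every $t_0\in[1,1+1/b]$, so the integral in \eqref{eq:measure} is at least $\log(1/\eps)-\log220$. The same example shows that the last term of \eqref{eq:average} is needed, up to a constant factor.

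\begin{remark}
Stochastic gradient descent is covered only along runs that satisfy Definition \ref{def:descent}, and small batches will usually violate it. The characterization in Theorem \ref{thm:laws} is proved only for the architecture \eqref{eq:net}. Its training sets contain light, isolated objects of very different norms, and we do not bound these norms or the delay $\bar t$. It describes what can be guaranteed for all data, not what is typical.
\end{remark}

\subsection{How to apply the results to a given run}

No geometric condition on the data has to be checked.
\begin{itemize}
\item \textbf{Frozen features.} Count the objects in $G_\eta(t_0)$ and apply Theorem \ref{thm:linear}.
\item \textbf{Trained features.} The exceptional set is explicit: it consists of the times when $\bar L>\max\{\eps,2\bar H\}$. It can contain the whole of a short run. For a flow, \eqref{eq:average} says how long to wait. If $\Delta_\eta\le\eps$ on average for a time $|W(t_0)|^2/\eps$ after $t_0$, the error stays below $3\eps$ from then on.
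\end{itemize}

\section{Proof of Theorems \ref{thm:deep}, \ref{thm:linear} and \ref{thm:laws}}

\subsection{Elementary estimates}\label{sec:elem}

An object with $\delta X\le0$ has $p_{i(s)}\le1/2$. Hence, as observed in \cite{BJS},
\begin{equation}\label{eq:markov}
(1-\acc(t))\log2\le\bar L(t)\le\bar L(t_0)\qquad(t\ge t_0).
\end{equation}
The loss of one object is $\log\sum_je^{X_j}-X_{i(s)}$, and its entropy is $\log\sum_je^{X_j}-\sum_jp_jX_j$. Their difference is the derivative of the loss under $X\mapsto\lambda X$ at $\lambda=1$. Since $X$ is linear in $W$, this proves \eqref{eq:euler}.

For $s\in G_\eta$ and $j\ne i(s)$, put $x_j=X_{i(s)}-X_j>\eta$. Then $p_j\le e^{-x_j}$, and the entropy of $s$ is
\[
\log\Bigl(1+\sum_{j\ne i(s)}e^{-x_j}\Bigr)+\sum_{j\ne i(s)}p_jx_j\le\sum_{j\ne i(s)}(1+x_j)e^{-x_j}\le(K-1)(1+\eta)e^{-\eta}.
\]
Every other object has entropy at most $\log K$. This proves \eqref{eq:entropy}.

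\subsection{Proof of Theorem \ref{thm:deep}}

Let $E=\{t:\bar L(t)>\max\{\eps,2\bar H(t)\}\}$. For $t_0\notin E$, the bound \eqref{eq:stable} follows from \eqref{eq:markov} and \eqref{eq:entropy}. We prove \eqref{eq:measure} for any positive $t_*\ge|W(0)|^2/\bar L(0)$. The case $t_*=0$ follows by monotone convergence.

Put $\Lambda=\log(\bar L(0)/\eps)$. Fix $t_1$ with $\bar L(t_1)>\eps$. It suffices to bound the integral over $E\cap[0,t_1]$, and all integrals below are restricted to $[0,t_1]$. First,
\begin{equation}\label{eq:diss}
\int\frac{v^2}{\bar L}\,dt\le2\Lambda+2 .
\end{equation}
In continuous time, this follows by integrating $-2\bar L'/\bar L$. In discrete time, step $k$ contributes at most $2(1-\bar L(\alpha_{k+1})/\bar L(\alpha_k))$. This is at most $2\log(\bar L(\alpha_k)/\bar L(\alpha_{k+1}))$ for each completed step, and at most $2$ for the step containing $t_1$.

Define
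\[
A(t)=\bar L(0)\,t_*+\int_0^t\bar L,\qquad R(t)=|W(0)|+\int_0^tv\ \ge\ |W(t)|.
\]
Since the loss decreases, $A(t)\ge(t+t_*)\bar L(t)$. Thus the function $1/(t+t_*)-\bar L/A$ is nonnegative. Its integral is $\log\bigl(\bar L(0)(t_1+t_*)/A(t_1)\bigr)\le\Lambda$. On $E$, the identity \eqref{eq:euler} gives $\bar L\le2(\bar L-\bar H)\le2Rv$. Therefore
\[
\int_E\frac{dt}{t+t_*}\le\Lambda+\int_E\frac{\bar L}{A}\,dt\le\Lambda+\Xi,\qquad\Xi:=\int\frac{2Rv}{A}\,dt .
\]
We estimate $\Xi$ as in the proof of Hardy's inequality. Integration by parts and $R(0)^2\le A(0)$ give
\[
\int\frac{R^2\bar L}{A^2}\,dt=-\int R^2\Bigl(\frac1A\Bigr)'dt\le1+\Xi .
\]
Also $2Rv/A\le R^2\bar L/(2A^2)+2v^2/\bar L$. With \eqref{eq:diss}, this yields $\Xi\le(1+\Xi)/2+4\Lambda+4$. Hence $\Xi\le8\Lambda+9$, which proves (a).

For a flow, \eqref{eq:euler} reads $(|W|^2)'=2(\bar H-\bar L)$. Consequently
\[
(t_1-t_0)\bar L(t_1)\le\int_{t_0}^{t_1}\bar L\le\int_{t_0}^{t_1}\bar H+\tfrac12|W(t_0)|^2 ,
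\]
and (b) follows from \eqref{eq:entropy} and \eqref{eq:markov}. \qed

\subsection{Proof of Theorem \ref{thm:linear}}

The loss is now convex. Write $W=W(t_0)$ and $W_0=W(0)$. For every $U$,
\begin{equation}\label{eq:convex}
2t_0\bigl(\bar L(W)-\bar L(U)\bigr)\le|W_0-U|^2-|W-U|^2 .
\end{equation}
For the flow, integrate $(|W(t)-U|^2)'\le-2(\bar L(W(t))-\bar L(U))$ and use the decrease of the loss. For descent, sum the inequalities
\begin{align*}
|W_{k+1}-U|^2-|W_k-U|^2&\le-2\gamma_k(\bar L(W_k)-\bar L(U))+\gamma_k^2|\nabla\bar L(W_k)|^2\\
&\le-2\gamma_k(\bar L(W_{k+1})-\bar L(U)).
\end{align*}
We take $U=\lambda W$ with $0<\lambda<1$. The labels cancel in the combination
\[
\bar L(\lambda W)-\lambda\bar L(W)=\sum_s\nu(s)\log\sum_jp_j(s,W)^\lambda .
\]
The inner sum is always at most $K^{1-\lambda}$, and is at most $1+(K-1)e^{-\lambda\eta}$ on $G_\eta(t_0)$. Hence
\[
\bar L(W)\le\bigl(1-\nu(G_\eta(t_0))\bigr)\log K+\frac{(K-1)e^{-\lambda\eta}+\bar L(W)-\bar L(\lambda W)}{1-\lambda}.
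\]
For $\lambda=1/3$, the right side of \eqref{eq:convex} equals $\frac43|W_0|^2-\frac13|W+W_0|^2\le\frac43|W_0|^2$. For $\lambda=1/2$ and $W_0=0$, it vanishes. Both claims now follow from \eqref{eq:markov}. \qed

\subsection{Necessity of the two laws, and reduction to planar flows}

Write $\alpha_j=(a_j,w_j)$ for the $j$th neuron of \eqref{eq:net}. Every gradient flow satisfies
\begin{equation}\label{eq:flow}
a_j'=w_j\cdot\mathcal G_j,\qquad w_j'=a_j\mathcal G_j,\qquad
\mathcal G_j=\sum_s\nu(s)y(s)\,q(\delta X(s,\alpha))\,\chi_{js}\,s .
\end{equation}
Here $\chi_{js}$ is $1$ if $w_j\cdot s>0$, is $0$ if $w_j\cdot s<0$, and lies in $[0,1]$ otherwise. It takes equal values on objects that are positive multiples of one another, since this property passes to limits and convex combinations of gradients. We call such a choice of $\chi$ \emph{allowed}.

\begin{proof}[Proof that (a) implies (b) in Theorem \ref{thm:laws}]
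By \eqref{eq:flow}, $(|\alpha|^2)'=4\sum_s\nu(s)\,\delta X\,q(\delta X)$. The part of the sum over $T_0$ is the entropy of $T_0$ minus its loss. It is at most $\eps$ in absolute value, since $\nu(T_0)\le\eps$. Letting $\eps\to0$ gives the identity in \eqref{eq:laws}. Next, $-\bar L'=|\alpha'|^2\ge(|\alpha|')^2$. So the functions $|\alpha(\bar t+\cdot)|$ are bounded in $H^1$ and converge uniformly to $r$. Weak lower semicontinuity gives the inequality.
\end{proof}

Clearly (c) implies (a). We prove that (b) implies (c) in three stages. We first reproduce the curve by a flow confined to a succession of planes. We then build training objects that impose this confinement on two neurons. Finally, we add two objects that make a randomly initialized network behave like these two neurons.

The following approximation is proved in the Appendix.

\begin{lemma}\label{lem:smooth}
A curve satisfying \eqref{eq:laws} is a uniform limit of smooth pairs $(m,r)$ with
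\begin{equation}\label{eq:strict}
r>0,\qquad m_i(0)>0\ \text{ for all }i,\qquad rr'=2\cD(m),\qquad-\cL(m)'>(r')^2 .
\end{equation}
\end{lemma}

Fix such a pair. For an integer $J$, let $t_k=k\tau/J$ and let $e_0,\dots,e_J$ be the standard basis of $\R^{J+1}$. Given $\zeta_1,\dots,\zeta_I\in\R^{J+1}$, set
\[
\mu_i(\xi)=|\xi|\,\xi\cdot\zeta_i,\qquad\Psi(\xi)=2|\xi|\sum_i\nu_i\,q(\mu_i(\xi))\,\zeta_i .
\]
Let $\bar\xi(0)=r(0)e_0$. On $[t_k,t_{k+1}]$, let $\bar\xi'$ be the orthogonal projection of $\Psi(\bar\xi)$ onto the plane spanned by $\bar\xi(t_k)$ and $e_{k+1}$.

\begin{lemma}\label{lem:planes}
The $\zeta_i$ can be chosen so that $\mu(\bar\xi(0))=m(0)$ and, uniformly on $[0,\tau]$,
\[
\mu(\bar\xi)=m+O(1/J),\qquad|\bar\xi|=r+O(1/J),\qquad\bar\xi\cdot e_0=r+O(1/J).
\]
\end{lemma}

\begin{proof}
Write $\langle x,x'\rangle=\sum_i\nu_ix_ix_i'$, and apply $q$ to vectors componentwise. The vector $x=m'-2(r'/r)m$ satisfies $\langle q(m),x\rangle=-\cL(m)'-(r')^2>0$. So $z=x/\bigl(r\sqrt{2\langle q(m),x\rangle}\bigr)$ is smooth, and
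\begin{equation}\label{eq:control}
m'=\frac{4\cD(m)}{r^2}\,m+2r^2\langle q(m),z\rangle\,z,\qquad r'=\frac{2\cD(m)}r .
\end{equation}
Define $\zeta_i\cdot e_0=m_i(0)/r(0)^2$ and $\zeta_i\cdot e_{k+1}=z_i(t_k)$.

By induction, $\bar\xi(t_k)$ lies in the span of $e_0,\dots,e_k$. On $[t_k,t_{k+1}]$, let $\varphi$ be the angle through which $\bar\xi$ has turned from $\bar\xi(t_k)$ toward $e_{k+1}$. With $x^k=\mu(\bar\xi(t_k))/|\bar\xi(t_k)|^2$, we have
\[
\mu(\bar\xi)=|\bar\xi|^2\bigl(x^k\cos\varphi+z(t_k)\sin\varphi\bigr).
\]
Put $\tilde z=z(t_k)\cos\varphi-x^k\sin\varphi$. In polar coordinates the equation is $|\bar\xi|'=2\cD(\mu)/|\bar\xi|$ and $\varphi'=2\langle q(\mu),\tilde z\rangle$. Hence $(\mu(\bar\xi),|\bar\xi|)$ solves \eqref{eq:control} with $\tilde z$ in place of $z$.

As long as this solution stays in a fixed small neighborhood of $(m,r)$, we have $\varphi=O(1/J)$ and $\tilde z=z+O(1/J)$. Gronwall's inequality gives the first two estimates. Finally, $\bar\xi\cdot e_0/|\bar\xi|$ is a product of at most $J$ cosines of angles of size $O(1/J)$.
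\end{proof}

\subsection{A training set for two neurons}

Fix $J$ large enough that $\bar\xi\cdot e_0>0$. We work in $\R^n=\R^2\times\R^{J+1}$. Let $S$ be the orthogonal map that fixes the first factor and changes the sign of the second. The \emph{pair} at $x$ of weight $\nu$ consists of the object $x$ with label $+1$ and the object $Sx$ with label $-1$, each of weight $\nu/2$. For the two neurons
\[
\alpha^+=(|w|,w),\qquad\alpha^-=(-|w|,Sw),
\]
both objects of a pair have the same margin. The equations \eqref{eq:flow} for a union of pairs then reduce to the equation for $w$. We do not normalize the total weight until Section \ref{sec:end}.

\begin{proposition}\label{prop:two}
For every small $\omega>0$ there are a finite union of pairs $T'$, a gradient flow $(\alpha^+,\alpha^-)$ for $T'$ on $(-\infty,\tau]$, a unit vector $g$, and numbers $\lambda,A>0$ with the following properties.
\begin{itemize}
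\item[(i)] On $[0,\tau]$, the norm of the parameters is $|\bar\xi|+O(\omega)$. There are $I$ pairs of weights $\nu_i$ whose margins are within $m_i(0)+O(\omega)$ of $\mu_i(\bar\xi)$. The other pairs have total weight and total loss $O(\omega)$.
\item[(ii)] No object is orthogonal to $g$, and $g\cdot Sg<0$. Moreover,
\[
\tfrac12\sum_{s:\ g\cdot s>0}\nu(s)y(s)s=\lambda g,\qquad\lim_{t\to-\infty}e^{-\lambda t}w(t)=Ag .
\]
\item[(iii)] We have $w(t)\cdot g>0>w(t)\cdot Sg$ for all $t\le\tau$.
\item[(iv)] If $w(t)\cdot s=0$ for an object $s$, then the value of $w'\cdot s$ given by \eqref{eq:flow} is nonzero, with the same sign for every allowed $\chi$.
\end{itemize}
\end{proposition}

\begin{proof}
The component of $w$ in $\R^2$ will be small. It serves as a clock that switches objects on and off. We choose a large $\kappa$, then a small $\omega$, then a large $\Gamma$. Constants in $O(\cdot)$ do not depend on $\omega$ or $\Gamma$. Constants $C_\omega$ may depend on $\omega$, but not on $\Gamma$.

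\smallskip
\textbf{Step 1: pairs and pins.} Write $w=(c,\xi/2)$. The norm of the parameters is $R=2|w|$. Let $[\psi,\zeta;\nu]$ denote the pair at $x=(\psi,2\zeta)$ of weight $\nu$, and call $\psi$ its \emph{gate}. Its margin is
\[
M=\tfrac R2\bigl[(c\cdot\psi+\xi\cdot\zeta)_+-(c\cdot\psi-\xi\cdot\zeta)_+\bigr].
\]
By \eqref{eq:flow}, it contributes
\begin{equation}\label{eq:pair}
R\,\nu\,q(M)(\chi_x+\chi_{Sx})\,\zeta\ \text{ to }\xi',\qquad
\tfrac R4\,\nu\,q(M)(\chi_x-\chi_{Sx})\,\psi\ \text{ to }c'.
\end{equation}
Every allowed $\chi$ satisfies
\begin{equation}\label{eq:sign}
(\chi_x-\chi_{Sx})\,\xi\cdot\zeta\ge0 .
\end{equation}
The pair is \emph{closed} if $c\cdot\psi<-|\xi\cdot\zeta|$, and then it contributes nothing. It is \emph{open} if $c\cdot\psi>|\xi\cdot\zeta|$. An open pair has $M=R\,\xi\cdot\zeta$, does not move $c$, and acts on $\xi$ independently of its gate.

A \emph{pin} with gate $\psi$ and unit direction $d$ consists of the two pairs
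\[
[\psi,\ \omega^{-2}d;\ 2\omega]\qquad\text{and}\qquad[2\psi,\ -2\omega^{-2}d;\ \omega].
\]
Together they contribute \eqref{eq:pair} for the first pair, with $q(M)$ replaced by $\tilde q(M)=q(M)-q(-2M)$. This function has the sign of $-M$. An open pin therefore pushes $\xi\cdot d$ toward zero.

\smallskip
\textbf{Step 2: the clock.} Let $b_1=((\omega,0),e_0)$ and $b_2=((0,\omega),e_0)$, and let $\kappa_1=2\kappa$ and $\kappa_2=\kappa$. Put in $T'$ the pairs at $\kappa_lb_l$, $l=1,2$, each of weight $\omega$. As long as
\begin{equation}\label{eq:single}
w\cdot b_l>0>w\cdot Sb_l\qquad(l=1,2),
\end{equation}
they contribute $|w|(\rho_1b_1+\rho_2b_2)$ to $w'$, where
\[
\rho_l=\tfrac12\omega\kappa_l\,q(M_l),\qquad M_l=\kappa_l|w|\,w\cdot b_l,\qquad
\frac{\rho_2}{\rho_1}=\frac{1+e^{M_1}}{2(1+e^{M_2})}.
\]

For $t\le0$ only these two pairs will act. Write $w=Y_1b_1+Y_2b_2$, and solve $dY_l/du=\rho_l$ from $Y_l=0$ at $u=0$. Both $Y_l$ increase, \eqref{eq:single} holds for $u>0$, and $|w|$ increases without bound. Near zero, $w=\lambda ug+O(u^3)$, where $\lambda g=\frac14\omega\kappa(2b_1+b_2)$ and $|g|=1$. The time change $du/dt=|w|$ gives a solution with $e^{-\lambda t}w\to Ag$ as $t\to-\infty$. Choose the origin of time so that $R(0)=r(0)$.

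The reading of the clock is $Q=c_2/c_1$, which equals $Y_2/Y_1$ for $t\le0$. With $Y=Y_1+Y_2$, we have $M_l=\kappa_l|w|(Y+\omega^2Y_l)$. Hence $M_1\ge M_2$ and $M_1'\ge M_2'\ge0$, so $\rho_2/\rho_1$ is nondecreasing. The number $Q$ is a weighted average of the past values of this ratio. Thus $Q\ge1/2$, and $Q$ is nondecreasing on $(-\infty,0]$.

For large $\kappa$, the value $Y=\kappa^{-1/2}$ is reached before time $0$. Until then $M_1\le6$, so at that moment $Y_1\ge\kappa^{-1/2}/(1+e^6)$. It follows that
\begin{equation}\label{eq:Q0}
Q(0)\le(1+e^6)\,r(0)\sqrt\kappa .
\end{equation}

Let $2b=\min\bar\xi\cdot e_0$. For $t\ge0$, we work up to the first exit from the region
\begin{equation}\label{eq:region}
|\xi-\bar\xi(t)|\le b,\qquad\tfrac12c_1(0)\le c_1\le2c_1(0),\qquad|Q-Q(0)|\le\tfrac12 ,
\end{equation}
and we shall show that there is no exit before time $\tau$. In this region, $c_1$ is of exact order $\omega$, $|c|=O(\omega)$, and $R=|\xi|+O(\omega^2)$. For small $\omega$, condition \eqref{eq:single} holds, $M_2\ge\kappa b^2/4$, and $M_1\ge\frac32M_2$. So $\rho_2/\rho_1\ge\frac14e^{\kappa b^2/8}$. By \eqref{eq:Q0}, we can fix $\kappa$ so large that
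\begin{equation}\label{eq:ratio}
\rho_2/\rho_1\ge Q(0)+2 .
\end{equation}
The clock pairs then contribute at least $1/C_\omega$ to $Q'$. They contribute $O(\omega^2)$ to $c'$ and $O(\omega)$ to $\xi'$.

\smallskip
\textbf{Step 3: the remaining objects.} For a threshold $\theta$, put $\psi(\theta)=\Gamma(-\theta,1)$, so that
\[
c\cdot\psi(\theta)=\Gamma c_1(Q-\theta).
\]
We define the objects and the trajectory together, by induction on $k=0,\dots,J-1$. Given the trajectory up to $t_k$, put $\theta_k=Q(t_k)$ and $\theta_k^+=\theta_k+\Gamma^{-1/2}$.

For $k=0$, add the \emph{main pairs} $[i\psi(\theta_0^+),\zeta_i;\nu_i]$ for $1\le i\le I$. The factor $i$ only serves to keep the objects distinct. Let $P_0=\operatorname{span}(e_0,e_1)$.

For $k\ge1$, choose a unit vector $d_k\in P_{k-1}$ orthogonal to $\xi(t_k)$. Let $P_k$ be the plane spanned by $e_{k+1}$ and the projection of $\xi(t_k)$ onto $P_{k-1}$. This projection is nonzero by Step 5. Add
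\begin{itemize}
\item a \emph{locking pin} with gate $\psi(\theta_k)$ and direction $d_k$, which will open at time $t_k$;
\item a \emph{releasing pin} with gate $-\psi(\theta_k^+)$ and direction $e_{k+1}$, which will close just after $t_k$.
\end{itemize}
The vectors $d_1,\dots,d_k,e_{k+2},\dots,e_J$ form an orthonormal basis of $P_k^\perp$.

Continue the trajectory on $[t_k,t_{k+1}]$ under a temporary convention. Locking pins of index at most $k$ and releasing pins of index greater than $k$ are treated as open. Later locking pins are omitted. This involves no gate that is still undefined. The resulting differential inclusion is upper semicontinuous with compact convex values, so it has a solution \cite{Fil}. Step 6 justifies the convention.

\smallskip
\textbf{Step 4: the clock never stops.} For a releasing pin, \eqref{eq:sign} gives $\tilde q(M)(\chi_x-\chi_{Sx})\le0$. Its contribution to $c'$ is therefore a nonnegative multiple of $\psi(\theta_k^+)$. By \eqref{eq:sign} again, a main pair contributes a nonnegative multiple of $\psi(\theta_0^+)$ as long as $\xi\cdot\zeta_i>0$. A contribution $\beta(-\theta,1)$ to $c'$, with $\beta\ge0$, adds $\beta(1+\theta Q)/c_1\ge\beta/c_1$ to $Q'$. It can occur only when $|Q-\theta|\le C_\omega/\Gamma$.

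We have $|\xi'|\le C_\omega$, and $\xi(0)\cdot\zeta_i>0$ because $m_i(0)>0$. So $\xi\cdot\zeta_i>0$ for a time independent of $\Gamma$. For large $\Gamma$, the main pairs open within this time and then stop acting on $c$. It follows that $Q'\ge1/C_\omega$ throughout.

Consequently, the pairs with threshold $\theta_k^+$ change state exactly once, within the window
\[
(t_k,\ t_k+C_\omega\Gamma^{-1/2}].
\]
Since $Q$ increases and $Q'\ge\beta/c_1$, they displace $c$ by at most $C_\omega/\Gamma$ in total. For large $\Gamma$ we obtain $c-c(0)=O(\omega^2)$. The last two conditions in \eqref{eq:region} thus hold strictly.

\smallskip
\textbf{Step 5: confinement to the planes.} On $[t_k,t_{k+1}]$, the pins that are not closed have mutually orthogonal directions. For an open pin with direction $d$, \eqref{eq:pair} therefore gives
\[
(\xi\cdot d)'=4R\,\omega^{-1}\,\tilde q(R\,\omega^{-2}\xi\cdot d)+O(1).
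\]
When $|\xi\cdot d|=\omega^2$, this points toward zero. We have $\xi\cdot d=0$ at time $0$ for a releasing pin, and at time $t_k$ for the $k$th locking pin. Hence $|\xi\cdot d|\le\omega^2$ for every open pin. For large $\Gamma$, a pin that is closing has $|\xi\cdot d|\le2\omega^2$. So the margins of all pins are $O(1)$, and $\operatorname{dist}(\xi,P_k)=O(\omega^2)$.

Let $\Pi_k$ be the orthogonal projection onto $P_k$. After the window, $\Pi_k$ annihilates the contributions of all pins, so
\[
(\Pi_k\xi)'=\Pi_k\Psi(\xi)+O(\omega).
\]
During the window, $\xi$ moves by at most $C_\omega\Gamma^{-1/2}\le\omega$. If $\xi(t_k)=\bar\xi(t_k)+O(\omega)$, then $\Pi_k$ is within $O(\omega)$ of the projection that defines $\bar\xi$. Gronwall's inequality and induction on $k$ give $\xi=\bar\xi+O(\omega)$ on $[0,\tau]$. The trajectory therefore never leaves \eqref{eq:region}.

Until the $i$th main pair is open, its margin lies between $0$ and $R\,\xi\cdot\zeta_i=m_i(0)+O(\omega)$. Afterwards it is $\mu_i(\bar\xi)+O(\omega)$. The clock pairs have positive margins. This proves (i).

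\smallskip
\textbf{Step 6: removal of the convention, and transversality.} At all times, $|\xi|\le C_\omega c_1$. Before $t_k$, we have $Q\le\theta_k^+-\Gamma^{-1/2}$. So the $k$th releasing pin is indeed open until $t_k$. For the same reason, the main pairs and locking pins are closed on $(-\infty,0]$. These strict inequalities persist in the limit direction $g$. For $t\le0$ the releasing pins have margin zero and exert no force. This justifies Step 2 and proves (ii). Property (iii) follows from \eqref{eq:single}.

For the $k$th locking pin and $t\in[0,\tau]$, we have $|\xi\cdot d_k|\le C_\omega|t-t_k|$. The number $c\cdot\psi(\theta_k)$ has the sign of $t-t_k$, and its size is at least $\Gamma|t-t_k|/C_\omega$. So this pin is closed before $t_k$ and open after $t_k$, as the convention assumed. At $t_k$ its margin is zero, and it contributes nothing for any allowed $\chi$.

Finally, suppose that $w\cdot s=0$ at some time. All such objects share one threshold $\theta\le Q(0)+1$. For every allowed $\chi$, their pairs contribute in total a nonnegative multiple of $\psi(\theta)$ to $c'$. By \eqref{eq:ratio},
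\[
c'\cdot\psi(\theta)\ge\Gamma\omega|w|(\rho_2-\theta\rho_1)\ge\Gamma/C_\omega,\qquad\text{whereas}\qquad|\xi'|\le C_\omega .
\]
For large $\Gamma$, the gate term determines the sign of $w'\cdot s$. This proves (iv). The zeros of $w\cdot s$ are then isolated, and they lie in $(0,\tau)$. Away from these finitely many times, $(\alpha^+,\alpha^-)$ solves the classical gradient equation.
\end{proof}

\subsection{From two neurons to a random network}

Fix the data of Proposition \ref{prop:two}, and write $g_+=g$ and $g_-=Sg$. Let $\cC_\pm$ be closed cones which, apart from the origin, lie in the open sets
\begin{equation}\label{eq:open}
\{(a,w):\ \pm a>0,\ \ w\cdot g_\pm>0>w\cdot g_\mp\}.
\end{equation}
Add to $T'$ the pair at $F^2g$ of weight $2/F$. We call its two objects the \emph{guides}.

\begin{proposition}\label{prop:random}
Fix $\kappa_0>0$. Take $u$ small, then $F$ large, then $\sigma_1$ small. Suppose that $0<|\alpha(0)|\le\sigma_1$, and that the neurons in each of $\cC_+$ and $\cC_-$ carry at least a fraction $\kappa_0$ of $|\alpha(0)|^2$. Then every gradient flow has a delay $\bar t$ with the following property. On $[\bar t,\bar t+\tau]$, the guides have positive margins, and $|\alpha|$ and the margins on $T'$ are within $O(u)$ of their values for $(\alpha^+,\alpha^-)$ on $[0,\tau]$. None of these choices depends on the width.
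\end{proposition}

\begin{proof}
Constants $C$ and $O(\cdot)$ are now independent of $u$, $F$ and $N$. Let $U_\pm=\pm F^2f(g_\pm,\alpha)$ be the margins of the guides, and put $\lambda_\pm=Fq(U_\pm)$. Define
\[
B_\pm(a,w)=\pm(w\cdot g_\pm,\ a\,g_\pm),\qquad\bv_\pm=(\pm1,g_\pm)/\sqrt2 .
\]
The symmetric map $B_\pm$ fixes $\bv_\pm$, and its other eigenvalues are $0$ and $-1$. Write a neuron as $z\bv_\pm+\alpha^\perp$ with $\alpha^\perp\perp\bv_\pm$. Let $\cK_\pm$ be the cone $|\alpha^\perp|\le uz$.

In a fixed conical neighborhood of $\bv_\pm$, the signs of all $w\cdot s$ are constant. There, by \eqref{eq:flow}, property (ii) and symmetry,
\begin{equation}\label{eq:cone}
\alpha_j'=(\lambda+\lambda_\pm)B_\pm\alpha_j+\mathcal E_\pm\alpha_j .
\end{equation}
The matrix $\mathcal E_\pm$ is a Lipschitz function of the outputs on $T'$ and vanishes with them. In particular $\mathcal E_\pm=O(|\alpha|^2)$. On the boundary of $\cK_\pm$, the ratio $|\alpha^\perp|/z$ has derivative at most $-\lambda u+C|\alpha|^2$. So no neuron leaves $\cK_\pm$ while $|\alpha|^2\le u/C$.

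\smallskip
\textbf{Step 1: alignment.} Put $\hat\lambda=\lambda+F/2$, and define $t_1$ by $F^3|\alpha(0)|^2e^{2\hat\lambda t_1}=1$. For $t\le t_1$, assume provisionally that $|\alpha(t)|\le2e^{\hat\lambda t}|\alpha(0)|$. Then
\[
|\lambda_\pm-F/2|\le F^3|\alpha|^2\le4,\qquad\int_0^tF^3|\alpha|^2\le4/F .
\]
By \eqref{eq:flow}, every nonzero neuron satisfies
\[
(\log|\alpha_j|)'=\frac F2\cdot\frac{2a_j\bigl[(w_j\cdot g_+)_+-(w_j\cdot g_-)_+\bigr]}{|\alpha_j|^2}+O(1).
\]
The second fraction is at most $1$, with equality only in the directions $\bv_\pm$. For large $F$, the growth rate outside $\cK_+\cup\cK_-$ is therefore at most $\hat\lambda-1$. Inside the cones, \eqref{eq:cone} shows that it is at most $\hat\lambda+CF^3|\alpha|^2$, and that $(\log z_j)'\ge\hat\lambda-CF^3|\alpha|^2$. The upper bounds confirm the provisional assumption.

Call a neuron \emph{stray} if it lies outside both cones at time $t_1$. It has then never been inside them. So the stray neurons have total norm at most $e^{-t_1}$ at time $t_1$, and this tends to zero with $\sigma_1$. The rest of the proof covers a time interval whose length does not depend on $\sigma_1$, and growth rates never exceed $2F+C$. The effect of stray neurons on all outputs is thus as small as we wish, compared with any positive function of $u$ and $F$. We absorb it into the errors below. The other neurons form two clusters, labelled $\pm$.

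The linear flow $e^{tB_\pm}$, $t\geq0$, preserves the set \eqref{eq:open}, because $g_+\cdot g_-<0$. It carries directions in $\cC_\pm$ uniformly to $\bv_\pm$. In the time variable $Ft/2$, the true equation in \eqref{eq:open} is an $O(1/F)$ perturbation of this flow. So neurons that start in $\cC_\pm$ enter $\cK_\pm$ by a time $C_u/F$, with $z_j\ge|\alpha_j(0)|/C_u$. Here $C_u$ may depend on $u$, but not on $F$ or $N$. If $Z_\pm$ denotes the sum of $z_j^2$ over a cluster, it follows that
\begin{equation}\label{eq:Z}
F^{-3}/C_u\le Z_\pm(t_1)\le4F^{-3}.
\end{equation}

\smallskip
\textbf{Step 2: the two clusters reach the same size.} While $|\alpha|^2\le u/C$, we have
\[
U_\pm=\tfrac12F^2Z_\pm(1+O(u)),\qquad
\lambda+2\lambda_\pm\le(\log Z_\pm)'\le3\lambda+2\lambda_\pm .
\]
Put $Z_*=2F^{-2}\log F$. For a suitable constant $C_1$,
\[
Z_\pm\le(1-C_1u)Z_*\ \Longrightarrow\ \lambda_\pm\ge\tfrac12F^u,\qquad
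Z_\pm\ge(1+C_1u)Z_*\ \Longrightarrow\ \lambda_\pm\le F^{-u}.
\]
By \eqref{eq:Z}, each $Z_\pm$ passes the lower level within time $C_uF^{-u}\log F\le u$. Above the upper level, its logarithm grows at a bounded rate. Hence, at time $t_2=t_1+u$,
\[
Z_\pm(t_2)=Z_*(1+O(u)).
\]
For any fixed $C_2$, we have $Z_\pm=O(Z_*)$ up to time $t_2+C_2$, so the condition $|\alpha|^2\le u/C$ holds throughout. Between the two levels, $2\int\lambda_\pm$ is at most the increment of $\log Z_\pm$. Therefore
\begin{equation}\label{eq:fade}
\int_{t_2}^{t_2+C_2}\lambda_\pm\,dt\le O(u)+C_2F^{-u}=O(u).
\end{equation}

\smallskip
\textbf{Step 3: escape from the origin.} Put $\pi_j=z_j(t_2)/\sqrt{Z_\pm(t_2)}$ and $\beta_j=\alpha_j/\pi_j$. Then $\sum\pi_j^2=1$ in each cluster, and $\beta_j(t_2)=\sqrt{Z_*}(\bv_\pm+O(u))$. By homogeneity, $\beta_j$ obeys the same equation as $\alpha_j$.

Define $t_3<0$ by $\sqrt2Ae^{\lambda t_3}=\sqrt{Z_*}$, so that $|t_3|=O(\log F)$. Put $\bar t=t_2-t_3$, and shift the time of the wide network by $\bar t$. Let
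\[
D(t)=e^{-\lambda t}\max_j|\beta_j(t)-\alpha^\pm(t)|,
\]
where each neuron is compared with the one of its own sign. By (ii), $D(t_3)=O(u)$.

Choose $t_4<0$ and $D_0>0$, independent of $u$ and $F$, such that \eqref{eq:cone} applies to both clusters whenever $t\le t_4$ and $D\le D_0$. Under these conditions, $U_\pm\ge C^{-1}e^{2\lambda(t-t_3)}\log F$. Thus $\lambda_\pm\le1/F$ after time $t_3+C_2$, for a suitable $C_2$. Together with \eqref{eq:fade}, this gives $\int_{t_3}^t\lambda_\pm=O(u)$.

The neurons $\alpha^\pm$ satisfy \eqref{eq:cone} without $\lambda_\pm$. The outputs of the two networks on $T'$ are $O(e^{2\lambda t})$, and they differ by $O(e^{2\lambda t}(D+u))$. Since no eigenvalue of $B_\pm$ exceeds $1$, subtraction gives
\[
D'\le Ce^{2\lambda t}(D+u)+C(\lambda_++\lambda_-).
\]
The coefficient $e^{2\lambda t}$ is integrable at $-\infty$. Hence $D=O(u)$ up to time $t_4$.

\smallskip
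\textbf{Step 4: the interval $[t_4,\tau]$.} While $D$ stays small, (iii) gives $U_\pm\ge F^2/C$, and so $\lambda_\pm\le u$. By the transversality (iv), the bound $D=O(u)$ persists up to time $\tau$. The details are in Section \ref{sec:cross}. The outputs and the squared norm of a cluster are averages, with weights $\pi_j^2$, of those of the $\beta_j$. The proposition follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:laws} and Corollary \ref{cor}}\label{sec:end}

\begin{proof}[Proof that (b) implies (c) in Theorem \ref{thm:laws}]
Apply Lemma \ref{lem:smooth}, Lemma \ref{lem:planes} and Proposition \ref{prop:two} in turn, each with an error much smaller than $\eps$. The numbers $m_i(0)$ in Proposition \ref{prop:two}(i) are small, because the original curve starts at zero.

Since $g_+\cdot g_-<0$, each set \eqref{eq:open} has Gaussian measure greater than $1/8$. Choose the cones $\cC_\pm$ of measure at least $1/9$. For $N\ge9\log(4/\eps)$, both contain a neuron with probability at least $1-2e^{-N/9}\ge1-\eps/2$.

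There is then a single $\kappa_0>0$ such that, for all these $N$, each cone carries a fraction $\kappa_0$ of $|\alpha(0)|^2$ with probability at least $1-3\eps/4$. This follows from the law of large numbers for large $N$, and by decreasing $\kappa_0$ for the finitely many other values. Choose $u$, $F$ and $\sigma_1$ as in Proposition \ref{prop:random}. Since $\mathbb E|\alpha(0)|^2=(n+1)\sigma^2$, a small $\sigma_0$ ensures that $|\alpha(0)|\le\sigma_1$ with probability at least $1-\eps/4$.

Let $T_i$ be the $i$th main pair, and let $T_0$ contain all other objects. The total weight is $1+O(\omega)+2/F>1$. Dividing the weights by this number slows the flow by the same factor. By uniform continuity of the curve, this adds an arbitrarily small error.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
In both parts we prescribe the loss $L(t)$, with $L(0)=\log2$, and all margins except the last. We then define $m_I$ by
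\[
\nu_I\,\ell(m_I)=L-\sum_{i<I}\nu_i\,\ell(m_i),
\]
which is possible whenever the right side is positive. The identity in \eqref{eq:laws} defines $r$ from $r(0)$. It remains to check that $r^2>0$ and $4\cD^2/r^2\le-L'$.

(a) Take two groups, of weights $1-\delta/2$ and $\delta/2$. Choose $x>0$ with $\nu_1\ell(-x)<\log2$. Let $m_1\ge-x$ start at $0$ and take the values $\eta+1$ and $-x$ alternately, $k$ times each. Let $L$ be affine and strictly decreasing, and stay above $\nu_1\ell(-x)$. Since $|\cD|\le\log2$, both conditions hold when $r(0)$ is large. Apply Theorem \ref{thm:laws}(c) with $\eps<\min\{x,\delta/2\}$.

(b) We may assume that $\delta$ is small and $\eta$ is large in terms of $b$. Take three groups, of weights $1-b-\delta/2$, $b$ and $\delta/2$. Let $L$, $\ell(m_1)$ and $\ell(m_2)$ be affine between the following nodes:
\[
\begin{array}{c|cccc}
t&0&1&1+1/b&2+1/b\\\hline
L&\log2&2b&b&0.9\,b\\
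m_1&0&\eta+1&\eta+1&\eta+1\\
m_2&0&\eta+1&\eta+1&-0.1
\end{array}
\]
The loss left for the third group is positive at the nodes, and hence everywhere. For $t\ge1$ the entropy is at most $b$. So $|\cD|$ is at most $\log2$, $2b$ and $b$ on the three intervals. With $r(0)=6$, we get $r^2\ge24$ throughout, and $r(1)^2\le39$. Thus $4\cD^2/r^2\le\cD^2/6$. This is less than the three values $\log2-2b$, $b^2$ and $b/10$ of $-L'$. Apply Theorem \ref{thm:laws} with small $\eps$, and take $\alpha(\bar t)$ as the initial point. Then $|W|\le|\alpha|$ and $36/\log2<54$ give the stated bounds.
\end{proof}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:smooth}}

Fix a small $b>0$, and consider the continuous function $\varphi=2\cD(m)/\sqrt{r^2+b}$. Since $2\cD(m)=rr'$ and $r$ is bounded, there is $b_1>0$ with $(r')^2\ge(1+b_1)\varphi^2$ almost everywhere. Thus $-\cL(m)'\ge(1+b_1)\varphi^2$ in the sense of distributions. Extend $\varphi$ beyond $[0,\tau]$ by constants, and extend $\cL(m)$ affinely so that this inequality persists.

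Let $u$ be small in terms of $b$. Mollify $\cL(m(t))-u(1+t)$ at a sufficiently small scale. This gives a smooth function $L$ on $[0,\tau]$ with
\[
L=\cL(m)+O(u),\qquad L(0)<\log2,\qquad-L'\ge(1+b_1)\varphi^2+u/2 .
\]
Choose a smooth $\hat m$ with $\hat m(0)=0$ and $|\hat m-m|\le u$. The derivative of $\cL$ in the direction $(1,\dots,1)$ is negative, and is bounded away from zero on compact sets. So there is a smooth function $x(t)=O(u)$ for which $\tilde m=\hat m+x(1,\dots,1)$ satisfies $\cL(\tilde m)=L$. We have $x(0)>0$, because $L(0)<\log2$.

Put $\tilde r^2=r(0)^2+b+4\int_0^t\cD(\tilde m)$. Then $\tilde r^2=r^2+b+O(u)>0$, and $\tilde r'=\varphi+O(u)$. Therefore
\[
(\tilde r')^2\le(1+b_1)\varphi^2+O(u^2)<-L'
\]
for small $u$. The pair $(\tilde m,\tilde r)$ satisfies \eqref{eq:strict}. It tends to $(m,r)$ as first $u$ and then $b$ tend to zero. \qed

\subsection{Passage through the changes of activation}\label{sec:cross}

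We complete Step 4 of Proposition \ref{prop:random}. Call the products $w\cdot s$, $s\in T'$, the \emph{preactivations} of a neuron $(a,w)$. As long as $D$ is small, all $\beta_j$ have bounded velocity, so $D'\le C$. If, in addition, the preactivations of each $\beta_j$ have the same nonzero signs as those of its neuron $\alpha^\pm$, then \eqref{eq:flow} gives
\begin{equation}\label{eq:gronwall}
D'\le C(D+u).
\end{equation}
This handles the times away from the finitely many moments when a preactivation of $\alpha^\pm$ vanishes.

Let $t^*$ be such a moment, and call a preactivation \emph{critical} if it vanishes for $\alpha^\pm$ at $t^*$. By (iv), symmetry and continuity, there is $h>0$ with the following properties whenever $|t-t^*|$, $D$ and $u$ are at most $h$. The noncritical preactivations of $\alpha^\pm$ and of the $\beta_j$ keep their signs. Each critical preactivation moves at speed at least $h$, in a direction common to $\alpha^\pm$ and its whole cluster, whatever the allowed $\chi$.

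Suppose that $D=O(u)$ at time $t^*-h$. By \eqref{eq:gronwall}, $D=O(u)$ for as long as the signs agree. The critical preactivations of $\alpha^\pm$ have size at least $h|t-t^*|$. The signs therefore agree until a time $t^*-C_3u$, when all critical preactivations are $O(u)$. They all cross zero by a time $t^*+C_4u$. In between, the bound $D'\le C$ increases $D$ by only $O(u)$.

By monotonicity, no critical preactivation returns to zero before time $t^*+h$. So the signs agree again, and \eqref{eq:gronwall} gives $D=O(u)$ at $t^*+h$. No constant depends on the number of neurons. Repeating the argument at each such moment proves that $D=O(u)$ on $[t_4,\tau]$. \qed

\end{document}
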